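\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title{Exact Conditions for the Stability of $r$-Extreme Signalling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $r$-extreme signalling, a central authority announces the lowest and highest
cost of each resource over the last $r$ periods. Mare\v{c}ek, Shorten, and Yu
[Int.\ J.\ Control 89(10), 2016] state that congestion has a unique limiting
distribution, given infinite recall, an i.i.d.\ population, and costs with a
small Lipschitz constant. We show that with infinite recall, a limit exists for
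arbitrary costs and any irreducible aperiodic Markov population. Uniqueness can
fail, however small the Lipschitz constant. On three or more parallel resources,
it holds for all non-decreasing costs if and only if each type of agent can make
up the whole population, and the limit is then explicit. We also treat limited
recall, for non-decreasing costs and populations in which such unanimity is
possible in every period. We characterise the instances that converge under all
windows growing to infinity, and find the order of the error caused by a finite
window. For tie-free parallel resources and each fixed $r$, we give a necessary
and sufficient condition for convergence to a unique limit under all such
populations.
\end{abstract}

\section{Introduction}

When many agents share a few resources, information about past congestion shapes
future congestion. A single number per resource sends everybody the same way.
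Mare\v{c}ek, Shorten, and Yu \cite{MSY} proposed to broadcast the range of the
costs seen in the last $r$ periods, so that agents with different attitudes to
risk may choose differently. Their stability result \cite[Theorem~1]{MSY} is
restricted to infinite recall, parallel resources, i.i.d.\ populations, and
costs with a small Lipschitz constant. It gives neither the limit nor a rate.
Finite recall is studied there by simulation.

Two roads illustrate what is at stake. Suppose that the first takes 10 minutes
when empty and 30 when full, and the second 20 and 40. Once these ranges are
announced, every driver takes the first road. If nothing is forgotten, this lasts
forever. If only $r$ days are remembered, the announcement eventually reads 30
against 20, and everybody switches for a day. The switch recurs every $r+1$ days.
Measuring time in larger units makes the Lipschitz constant as small as we like
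and changes no decision, so stability must depend on something else.

We find out what it depends on in three regimes, for populations that follow an
irreducible aperiodic Markov chain:
\begin{itemize}
\item \emph{Infinite recall} (Theorem~\ref{thm:inf}). The congestion profile
converges in distribution at a geometric rate, for arbitrary costs. If costs are
non-decreasing and each type can make up the whole population, the limit is the
response to the full range of each cost function. We call the latter condition
unanimity. Whenever it fails, there are increasing costs, with an arbitrarily
small Lipschitz constant, for which the limit depends on the initial history.
The uniqueness claim of \cite{MSY} therefore needs this correction.
\item \emph{Long recall} (Theorem~\ref{thm:long}). Let costs be non-decreasing
and unanimity possible in every period. For any window $r(t)\to\infty$, time
averages converge to the same limit. The distribution converges for all such
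windows exactly when the limit is self-confirming, in a sense defined below. The
stationary error for a fixed window $r$ is exponentially small in that case, and
of order $1/r$ otherwise.
\item \emph{Finite recall} (Theorem~\ref{thm:fin}). Let the resources also be
parallel and tie-free. For each $r\ge1$, an explicit test decides whether the
profile converges to a unique limit for all such populations. If a fully
risk-seeking type is present, the answer is the same for each such population.
\end{itemize}
The first two results also cover networks with one origin and one destination.

Section~\ref{sec:mod} sets up the model, and Section~\ref{sec:stab} states and
proves the theorems. Examples follow in Section~\ref{sec:ex}, earlier work in
Section~\ref{sec:rel}, and open questions in Section~\ref{sec:con}.
Appendix~\ref{sec:app} gives two results on sharpness.

\section{Model}\label{sec:mod}

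We use the model of \cite{MSY}, with more general actions, windows, and
populations.

\subsection{Actions and their Costs}

There are $N$ agents and $M\ge2$ resources. In each period $t=1,2,\ldots$, each
agent takes an action from a common non-empty family $\mathcal A$ of subsets of
$\{1,\ldots,M\}$, such as the paths between two vertices of a network. The
resources are \emph{parallel} if $\mathcal A$ consists of the $M$ singletons.

The \emph{congestion profile} $n_t=(n_t^1,\ldots,n_t^M)$ lists the number of
users of each resource. Resource $m$ has a cost function
$c_m:\{0,\ldots,N\}\to\mathbb R_+$. We write $c(n)=(c_m(n^m))_m$ for the cost
vector and $C(n)=\sum_m n^mc_m(n^m)/N$ for the social cost.

\subsection{Signalling Schemes}

The process starts from an \emph{initial history}, a non-empty finite list of
congestion profiles ending with $n_0$. Let $r(t)\in\{1,2,\ldots,\infty\}$ be
deterministic. The \emph{window} $W_t$ consists of the last $r(t)$ periods before
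$t$, or of all of them if there are fewer. The signal is the box
\[
s_t=\prod_{m=1}^M[\underline u^m_t,\overline u^m_t],\qquad
\underline u^m_t=\min_{j\in W_t}c_m(n^m_j),\qquad
\overline u^m_t=\max_{j\in W_t}c_m(n^m_j).
\]
Infinite recall means $r(t)=\infty$ for all $t$. Only finitely many signals can
occur.

\subsection{Agent Population and Policies}

Types form a finite set $\Omega\subset[0,1]$. Given a box $s$, type $\omega$
assigns the \emph{score} $\omega\underline u^m+(1-\omega)\overline u^m$ to
resource $m$, and scores an action by summing over its resources. Let
$B_\omega(s)$ be the set of actions of least score, and let
$B(s)=\bigcup_\omega B_\omega(s)$.

The \emph{population profile} $\mu_t$ lists the number of agents of each type.
We write $e_\omega$ for the profile in which all $N$ agents have type $\omega$.
To break ties, each agent draws an independent uniform ordering of $\mathcal A$
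in each period and takes its first best action. With $\xi_t$ denoting these
orderings,
\[
n_t=\Phi(s_t,\mu_t,\xi_t),
\]
where $\Phi$ depends on the signal only through the sets $B_\omega(s_t)$. An
\emph{initial condition} consists of an initial history and $\mu_0$. We write
$\tv$ for the total variation distance between the laws of two random variables.

\subsection{The Hurwicz Profile}

Suppose that the costs are non-decreasing, and put
\[
a_m=c_m(0),\qquad b_m=c_m(N),\qquad s^*=\prod_m[a_m,b_m].
\]
Every signal lies in $s^*$. An agent responding to $s^*$ weighs the best
conceivable cost against the worst, which is the criterion of Hurwicz \cite{Hur}.

If all agents take action $A$, the cost vector is a vertex $v_A$ of $s^*$, with
coordinates $b_m$ for $m\in A$ and $a_m$ otherwise. Let $s^\circ$ be the smallest
box containing $v_A$ for all $A\in B(s^*)$. We call the instance
\emph{self-confirming} if
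\[
B(s^\circ)\subseteq B(s^*).
\]
In words, the signal produced by the Hurwicz actions tempts nobody to leave them.

\section{A Stability Analysis}\label{sec:stab}

\begin{assumption}[``Markov Population'']\label{as:markov}
The sequence $\mu_t$ is an irreducible aperiodic Markov chain on a set $\K$ of
population profiles, independent of the orderings, with transition matrix $Q$
and stationary law $d$. Each type occurs in some member of $\K$.
\end{assumption}

\begin{assumption}[``Unanimity'']\label{as:una}
For all $\omega\in\Omega$ and $\eta\in\K$, we have $e_\omega\in\K$ and
$Q(\eta,e_\omega)>0$.
\end{assumption}

Assumption~\ref{as:markov} includes the i.i.d.\ populations of \cite{MSY}. For
those, Assumption~\ref{as:una} says only that each $e_\omega$ has positive
probability, as it does when agents draw their types independently from a common
law.

For non-decreasing costs, let $n_t^*=\Phi(s^*,\mu_t,\xi_t)$. The \emph{Hurwicz
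profile} $Z^*$ is defined in the same way, with the population drawn from $d$.
Under Assumption~\ref{as:una}, let $\kappa$ be the largest size of a set
$B_\omega(s)$ over the signals that can occur, and put
\[
\delta=\kappa^{-N}\min_{\eta,\omega}Q(\eta,e_\omega),\qquad
\beta(x)=\P\big(\mathrm{Bin}(x,\delta)\le M\big)\le 2^M(1-\delta/2)^x .
\]
The last bound is Markov's inequality for $2^{-\mathrm{Bin}(x,\delta)}$. Given
the past, any specified action in $B(s_t)$ is taken by all agents in period $t$
with probability at least $\delta$.

\begin{theorem}[``Infinite Recall'']\label{thm:inf}
Let Assumption~\ref{as:markov} hold and let recall be infinite.
\begin{enumerate}
\item[(a)] For arbitrary costs and every initial condition, the law of $n_t$
converges in total variation at a geometric rate.
\item[(b)] If the costs are non-decreasing and $e_\omega\in\K$ for all $\omega$,
the limit is $Z^*$ for every initial condition. If Assumption~\ref{as:una} holds
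as well, then $\tv(n_t,Z^*)\le\beta(t-1)+(1-\delta)^t$.
\item[(c)] Suppose $e_\theta\notin\K$ for some type $\theta$. For all $M\ge3$ and
$\ell>0$, there are strictly increasing $\ell$-Lipschitz costs on $M$ parallel
resources, and two initial histories with different limits. The histories differ
in one action of one agent.
\end{enumerate}
\end{theorem}

For a constant finite $r$, the state $(n_{t-r},\ldots,n_{t-1},\mu_{t-1})$ is a
finite Markov chain, the \emph{window chain}. A \emph{stationary profile} $Z_r$
is $n_t$ under any stationary law of this chain.

\begin{theorem}[``Long Recall'']\label{thm:long}
Let Assumptions~\ref{as:markov} and \ref{as:una} hold and let the costs be
non-decreasing.
\begin{enumerate}
\item[(a)] If $r(t)\to\infty$, the empirical distribution of $n_1,\ldots,n_T$
converges almost surely to the law of $Z^*$. In particular,
$\frac1T\sum_{t=1}^TC(n_t)\to\E\,C(Z^*)$.
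\item[(b)] If the instance is self-confirming, then $n_t\to Z^*$ in distribution
whenever $r(t)\to\infty$. Every stationary profile satisfies
$\tv(Z_r,Z^*)\le\beta(r)$.
\item[(c)] Otherwise, there is a sequence $r(t)\to\infty$ for which $n_t$ does
not converge in distribution. Every stationary profile satisfies
\[
\frac{\delta\,(1-\beta(r))}{r+1}\le\tv(Z_r,Z^*)\le\frac{M+1}{\delta\,(r+1)}.
\]
\end{enumerate}
\end{theorem}

The third theorem concerns parallel resources with non-decreasing costs. Put
$h_m(\omega)=\omega a_m+(1-\omega)b_m$. The costs are \emph{tie-free} if, for
each type $\omega$, the $M$ sets $\{a_m,h_m(\omega),b_m\}$ are pairwise disjoint.
This holds for generic endpoints. Number the resources so that $a_1<\cdots<a_M$,
and let
\[
k(\omega)=\arg\min_m h_m(\omega),\qquad
g(\omega)=\#\{m:a_m\le h_{k(\omega)}(\omega)\},\qquad
f=\min_\omega g(\omega).
\]
Thus $k(\omega)$ is the Hurwicz choice of type $\omega$, and resources
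$1,\ldots,g(\omega)$ look at least as good as that choice when they have stood
empty. We have $k(\omega)\le g(\omega)$. If $1\in\Omega$, then $f=1$.

\begin{theorem}[``Finite Recall'']\label{thm:fin}
Consider parallel resources with non-decreasing tie-free costs, a constant finite
$r\ge1$, and the conditions:
\begin{enumerate}
\item[(S1)] $b_1<a_2$;
\item[(S2)] $f=1$, $r\ge2$, and some type has $k(\omega)\ne1$ or $g(\omega)\ge3$;
\item[(S3)] $f\ge2$, and for each $m\le f$ some type has $k(\omega)=m$ and
$g(\omega)\le r$.
\end{enumerate}
If one of them holds, then under Assumptions~\ref{as:markov} and \ref{as:una} the
law of $n_t$ converges in total variation, at a geometric rate, to a limit that
does not depend on the initial condition.

If none holds, then $n_t$ fails to converge in distribution for some initial
history and some i.i.d.\ population satisfying both assumptions. If also $f=1$,
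it fails for every population, from a suitable initial history.
\end{theorem}

The proofs use a classical fact \cite{KS} and two lemmas.

\begin{proposition}\label{prop:chain}
A finite Markov chain almost surely enters a closed communicating class. If all
such classes are aperiodic, its law converges in total variation at a geometric
rate, from any initial state. If in addition there is only one such class, the
limit does not depend on the initial state.
\end{proposition}

\begin{lemma}[``Comparison'']\label{lem:comp}
Let the costs be non-decreasing, and let $s\subseteq s'\subseteq s^*$ be boxes.
If $v_A\in s$ for all $A\in B_\omega(s)$, then $B_\omega(s')=B_\omega(s)$.
\end{lemma}

\begin{proof}
Let $\Delta_m$ be the score of resource $m$ under $s'$ minus its score under $s$,
and fix $A\in B_\omega(s)$. For $m\in A$, the upper endpoint is $b_m$ in both
boxes and the lower one can only fall, so $\Delta_m\le0$. For $m\notin A$, the
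lower endpoint is $a_m$ in both, so $\Delta_m\ge0$. The score of any action $A'$,
minus that of $A$, therefore changes by
\[
\sum_{m\in A'\setminus A}\Delta_m-\sum_{m\in A\setminus A'}\Delta_m\ge0 .
\]
Hence $A$ remains best, and actions that were strictly worse remain so.
\end{proof}

Call period $t$ \emph{settled} if $B_\omega(s_t)=B_\omega(s^*)$ for all $\omega$.
In a settled period, $n_t=n^*_t$. A \emph{block} is a finite interval $I$ of
positive periods such that, for each $t\in I$, the window $W_t$ contains all
earlier periods of $I$.

Given a block, let $F_t$ be the smallest box containing $v_A$ for each action $A$
that all agents took together in some period of $I$ before $t$. If there is no
such action, $F_t$ is empty. The boxes $F_t$ increase with $t$, and
$F_t\subseteq s_t$. Call $t\in I$ \emph{complete} if $v_A\in F_t$ for all
$A\in B(s_t)$.

\begin{lemma}[``Counting'']\label{lem:count}
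Let Assumptions~\ref{as:markov} and \ref{as:una} hold, let the costs be
non-decreasing, and let $I$ be a block.
\begin{enumerate}
\item[(i)] If $t\in I$ is complete, then every period whose signal contains $s_t$
is settled, and $s^\circ\subseteq F_t$.
\item[(ii)] Conditionally on the past before $I$, the number $X$ of incomplete
periods of $I$ satisfies $\P(X>x)\le\beta(x)$ for all integers $x\ge0$, and
$\E X\le(M+1)/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), Lemma~\ref{lem:comp} shows that all boxes between $s_t$ and $s^*$ have
the same best actions for each type. In particular $B(s_t)=B(s^*)$, so
completeness gives $s^\circ\subseteq F_t$.

For (ii), note that the past determines whether a period is complete. In each
incomplete period $t$, select by a fixed rule some $A\in B(s_t)$ with
$v_A\notin F_t$. Call this trial a success if all agents take $A$, which has
conditional probability at least $\delta$.

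The box $F_t$ is a face of $s^*$, and each success raises its dimension, where
the empty face has dimension $-1$. After $M+1$ successes, $F_t=s^*$ and all
remaining periods are complete. So $X>x$ implies that the first $x$ trials
contain at most $M$ successes. If the trials run out, continue them with
independent coins of bias $\delta$. The number of successes in $x$ trials then
dominates $\mathrm{Bin}(x,\delta)$ stochastically, which gives the tail bound.
Finally, $\sum_{x\ge0}\beta(x)=(M+1)/\delta$, since this is the mean waiting time
for $M+1$ successes.
\end{proof}

\subsection{Infinite Recall}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
We prove the three parts in order.

\textbf{(Step 1)}\\
The signal $s_{t+1}$ is the smallest box containing $s_t$ and $c(n_t)$. Hence
$(s_t,\mu_t)$ is a finite Markov chain whose first coordinate only grows. On a
closed communicating class, this coordinate must have a constant value $s$. The
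class is therefore $\{s\}\times\K$, with transition matrix $Q$, and it is
aperiodic. By Proposition~\ref{prop:chain}, the law of $(s_t,\mu_t)$ converges at
a geometric rate. The law of $n_t$ is its image under a fixed kernel, which
proves (a).

\textbf{(Step 2)}\\
Under the hypotheses of (b), let $\{s\}\times\K$ be a closed class and let
$A\in B_\omega(s)$. In state $(s,e_\omega)$, all agents take $A$ with positive
probability. The signal cannot change, so $v_A\in s$. Lemma~\ref{lem:comp} gives
$B_\omega(s)=B_\omega(s^*)$ for each $\omega$. Almost surely, then, $n_t=n_t^*$
for all large $t$, and the limit is $Z^*$.

Under Assumption~\ref{as:una}, the block $\{1,\ldots,t\}$ contains a complete
period with probability at least $1-\beta(t-1)$. Period $t$ is then settled, by
Lemma~\ref{lem:count}. Each row of $Q$ gives mass at least $\delta$ to a fixed
$e_\omega$, so two copies of the population chain can be coupled with probability
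at least $\delta$ per step. Thus $\tv(n^*_t,Z^*)\le(1-\delta)^t$, and (b)
follows.

\textbf{(Step 3)}\\
In (c), type $\theta$ is sometimes present but never has more than $N-1$ agents.
In particular, $N\ge2$ and $|\Omega|\ge2$. Take $\epsilon>0$ smaller than the
distance between any two types. Multiplying all costs by a small positive number
changes no choice, so we may ignore $\ell$. Below, costs are linear between the
stated values. Any further resources cost $8+n$ at load $n$ and are never used.

Suppose $\theta<1$, and put
\[
V_1(\omega)=4+3(\theta-\omega),\quad
V_2(\omega)=4-\epsilon+2(\theta-\omega),\quad
V_3(\omega)=4+(\theta-\omega).
\]
Let $c_m(0)=V_m(1)$ for $m\le3$. Let $c_1(N)=V_1(0)$, $c_2(N-1)=V_2(0)$, and
$c_3(N)=V_3(0)$, and let $c_2(N)$ be large. After the history
\[
(N,0,0),\quad(0,0,N),\quad(1,N-1,0),
\]
type $\omega$ gives resource $m$ the score $V_m(\omega)$. Since
$V_2-V_1=\omega-\theta-\epsilon$ and $V_2-V_3=\theta-\omega-\epsilon$, resource 2
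is taken by type $\theta$ and no other. Its load is at most $N-1$, so the signal
never changes. In the limit, resource 2 is used with positive probability.

Now replace the last profile by $(0,N,0)$. This raises the upper endpoint for
resource 2 to $c_2(N)$, so no type below 1 takes it. Type 1, if present, avoids
it as before. The signal again never changes, and resource 2 is never used.

Suppose instead $\theta=1$, and let
\begin{align*}
&c_1(0)=2, &&c_1(N-1)=4, &&c_1(N)=5,\\
&c_2(0)=1, &&c_2(1)=2+\epsilon, &&c_2(N)=3+\epsilon .
\end{align*}
The history $(0,N),(N-1,1)$ gives the intervals $[2,4]$ and
$[2+\epsilon,3+\epsilon]$, whose scores differ by $1-\omega-\epsilon$. Exactly
the agents of type 1 take resource 1. There are at most $N-1$ of them, so the
signal never changes. The history $(0,N),(N,0)$ gives $[2,5]$ and
$[1,3+\epsilon]$, and then nobody ever takes resource 1.
\end{proof}

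\subsection{Long Recall}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
If $\{t-q,\ldots,t\}$ is a block, it contains a complete period with probability
at least $1-\beta(q)$. By Lemma~\ref{lem:count}(i),
\begin{equation}\label{eq:contain}
\P(s^\circ\subseteq s_t)\ge1-\beta(q).
\end{equation}
For constant $r$, any $r+1$ consecutive positive periods form a block. Under a
stationary law, $n^*_t$ is distributed as $Z^*$, so $\tv(Z_r,Z^*)$ is at most the
probability that a given period is unsettled.

\textbf{(Step 1)}\\
Let $r(t)\to\infty$ and fix $q$. From some time on, the periods can be split into
consecutive blocks of length $q$. Given the past, each has at most $(M+1)/\delta$
unsettled periods in expectation. By the strong law for bounded martingale
differences, the unsettled periods almost surely have upper density at most
$(M+1)/(\delta q)$. As $q$ is arbitrary, their density is zero. The ergodic
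theorem for the finite irreducible chain $(\mu_t,\xi_t)$ now gives (a).

\textbf{(Step 2)}\\
In a self-confirming instance, $v_A\in s^\circ$ for all $A\in B(s^\circ)$. By
Lemma~\ref{lem:comp}, period $t$ is settled whenever $s^\circ\subseteq s_t$. If
$r(t)\to\infty$, then \eqref{eq:contain} applies for each fixed $q$ and all large
$t$, so $\P(n_t\ne n_t^*)\to0$. For constant $r$, take $q=r$. This proves (b).

\textbf{(Step 3)}\\
The upper bound in (c) follows from stationarity and Lemma~\ref{lem:count},
applied to a block of $r+1$ periods.

For the lower bound, call period $t$ \emph{deviant} if
$B(s_t)\not\subseteq B(s^*)$. Since the instance is not self-confirming, $t$ is
deviant if $s_t=s^\circ$. Let $\mathcal E$ be the set of profiles $N\mathbf 1_A$
with $A\in\mathcal A\setminus B(s^*)$. The profile $N\mathbf 1_A$ arises only if
every agent takes $A$. Therefore
\begin{equation}\label{eq:dev}
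\P(Z^*\in\mathcal E)=0,\qquad
\P(n_t\in\mathcal E)\ge\delta\,\P(t\text{ is deviant}).
\end{equation}
If period $j$ is not deviant, then $c(n_j)\in s^\circ$. Indeed, a resource in all
actions of $B(s^*)$ has load $N$, one in none of them has load 0, and any other
has its full interval in $s^\circ$. Hence
\begin{equation}\label{eq:inside}
s_t\subseteq s^\circ\quad\text{if no period of $W_t$ is deviant.}
\end{equation}
For constant $r$, \eqref{eq:contain} and \eqref{eq:inside} show that a block of
$r+1$ periods contains a deviant one with probability at least $1-\beta(r)$.
Stationarity and \eqref{eq:dev} give the lower bound.

\textbf{(Step 4)}\\
For $q^2\le t<(q+1)^2$, let $W_t=\{q^2-q,\ldots,t-1\}$. Then $r(t)\to\infty$, and
the signal only grows between consecutive squares. With probability at least
$1-\beta(q)$, the block $\{q^2,\ldots,q^2+q\}$ contains a complete period. In
that event, the periods $q^2+q,\ldots,q^2+2q$ are all settled.

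These periods form the window of $t=(q+1)^2$, and together with $t$ they form a
block. By \eqref{eq:contain} and \eqref{eq:inside},
$\P(s_t=s^\circ)\ge1-\beta(q)-\beta(q+1)$. Along the squares, we obtain
$\P(n_t\in\mathcal E)\ge\delta-o(1)$ and $\P(n_{t-1}\in\mathcal E)\to0$. So $n_t$
does not converge in distribution.
\end{proof}

\subsection{Finite Recall}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
To \emph{play} $\omega$ means that the population is $e_\omega$ and all agents
take the same best resource. Under Assumption~\ref{as:una}, every finite sequence
of plays has positive probability. After $r$ plays, the window is described by a
\emph{word} $w\in\{1,\ldots,M\}^r$, which lists the resources taken.

By Proposition~\ref{prop:chain}, convergence to a unique limit follows once we
find a state $z$ of the window chain that is reachable from every state and has
return paths of coprime lengths. Put $R=r+1$.

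\textbf{(Step 1)} \emph{The response to a word.}\\
Let $x(w)$ be the least resource absent from $w$, or $M+1$ if none is absent. We
claim that for $w\ne1^r$, the unique best resource of type $\omega$ is
\begin{equation}\label{eq:rule}
x(w)\ \text{ if }x(w)\le g(\omega),\qquad\quad k(\omega)\ \text{ otherwise.}
\end{equation}
If 1 is absent, its score $a_1$ is the least, in agreement with \eqref{eq:rule}.
Otherwise $w$ is not constant. Each resource $m$ then scores $h_m(\omega)$ if
present and $a_m$ if absent. If $x(w)\le g(\omega)$, then
$a_{x(w)}\le h_m(\omega)$ for all $m$, so $x(w)$ is best. If $x(w)>g(\omega)$,
then $k(\omega)$ is present and all absent resources score more than
$h_{k(\omega)}(\omega)$. Tie-freeness gives uniqueness.

At $w=1^r$, every type takes 1 if $b_1<a_2$, and 2 otherwise. If $f\ge2$, then
$a_2\le h_1(\omega)\le b_1$. In that case (S1) fails, and \eqref{eq:rule} holds
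at $1^r$ too.

\textbf{(Step 2)} \emph{The case $f=1$.}\\
Let $g(\alpha)=1$, so that $k(\alpha)=1$. Type $\alpha$ takes 1 at every word
other than $1^r$. Playing $\alpha$ repeatedly thus leads from any state to
$z=(1^r,e_\alpha)$. Under (S1), there is a loop at $z$. Otherwise, there is a
return path of length $R$, on which 2 is taken once and then 1 is taken $r$
times.

Suppose that (S1) fails and (S2) holds. At the word $1^{r-1}2$ we have $x(w)=3$,
so the type named in (S2) takes a resource other than 1. Playing $\alpha$ for $r$
further periods completes a return path of length $R+1$.

Suppose that both fail. Then all types take 2 at $1^r$, and all take 1 at each
word with one letter 2 and $r-1$ letters 1. From $1^r$, the congestion profile is
deterministic with period $R$, whatever the population.

\textbf{(Step 3)} \emph{Necessity when $f\ge2$.}\\
Call a word \emph{balanced} if at most one of $1,\ldots,f$ is absent from it. By
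\eqref{eq:rule}, every type takes that absent resource, if there is one. Only one
letter leaves the window per period, so any play keeps a balanced word balanced.

Suppose that (S3) fails for $m$, and let $\mu_t$ be i.i.d.\ uniform on the
profiles $e_\omega$. Starting from a word, every period is then a play. Type
$\omega$ takes $m$ while it is present only if $k(\omega)=m$ and all of
$1,\ldots,g(\omega)$ are present. This requires $g(\omega)\le r$, which is
excluded.

If $r\ge f$, start from a balanced word. If $r<f$, no type has $g(\omega)\le r$,
so we may take $m=1$ and start from any word. In both cases, $m$ is taken exactly
when it is absent. Its load is therefore deterministic, equal to $N$ once every
$R$ periods and to 0 in between.

\textbf{(Step 4)} \emph{Timetables.}\\
From now on assume (S3), so that $r\ge f$. Fix $\alpha$ with $g(\alpha)=f$, and
put $j=k(\alpha)$ and $D=\{1,\ldots,f\}\setminus\{j\}$. A \emph{timetable} is an
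injection $\sigma:D\to\mathbb Z/R\mathbb Z$. Residues outside its image, and
periods with such residues, are \emph{free}. The process \emph{follows} $\sigma$
if each $m\in D$ is taken in the periods congruent to $\sigma(m)$, and $j$ is
taken in the free periods.

At a balanced word, $\alpha$ takes the absent member of $D$ if there is one, and
$j$ otherwise. A resource becomes absent exactly $R$ periods after it was last
taken. Hence:
\begin{quote}
$(*)$ Suppose the word in period $t$ is balanced, and each $m\in D$ was last
taken in a period $t_m\in\{t-R,\ldots,t-1\}$. If $\alpha$ is played from $t$ on,
the process follows the timetable $\sigma(m)=t_m\bmod R$.
\end{quote}
Some timetable can be reached from every state. To see this, play $\alpha$ until
the window is a word, and keep playing it. Suppose that in each of $f+1\le R$
consecutive periods some member of $\{1,\ldots,f\}$ were absent. Then $f+1$
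distinct members would be taken, which is impossible. So we reach a word
containing all of $1,\ldots,f$, and $(*)$ applies.

\textbf{(Step 5)} \emph{Changing the timetable.}\\
Suppose the process follows $\sigma$ as in $(*)$. Let $m\in D$, and let $i$ be a
free residue. We show how to move $m$ to $i$, leaving the rest of $\sigma$ fixed.

By (S3), there is a type $\omega$ with $k(\omega)=m$ and $f\le g\le r$, where
$g=g(\omega)$. Choose $t\equiv i$ at least $2R$ periods ahead. The periods
$t-r,\ldots,t-1$ cover each residue other than $i$ once, so $r-f+1>g-f$ of them
are free. Play $\omega$ in the last $g-f$ of these free periods and in period
$t$. Play $\alpha$ at all other times.

All words stay balanced, so each member of $D$ is still taken at its own residue
before $t$, and is present in every free period up to $t$. In the first free
period of $t-r,\ldots,t-1$, type $\alpha$ is played and takes $j$. Thus $j$ is
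present from then until $t$. By \eqref{eq:rule}, the $g-f$ plays of $\omega$
before $t$ take $f+1,\ldots,g$, in this order. In period $t$, all of
$1,\ldots,g$ are present, so $\omega$ takes $k(\omega)=m$. Now $(*)$ applies in
period $t+1$ and gives the required timetable.

Such moves connect any two timetables, because a free residue always exists.
Place the members of $D$ at their targets one at a time, first moving any other
occupant of the target to a free residue.

Finally, fix a timetable $\sigma$. Let $z$ be the state in periods congruent to
0, once $\sigma$ has been followed for $R$ periods with $\alpha$ played. We have
shown that $z$ is reachable from every state. Keeping to $\sigma$ returns to $z$
in $R$ steps. Changing to the timetable $\sigma+1$ returns to $z$ in a number of
steps congruent to 1 modulo $R$. These two lengths are coprime.
\end{proof}

\section{Examples}\label{sec:ex}

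\subsection{Two Roads}

The introductory instance of \cite{MSY} has $N=2$, $c_1(x)=2(1+3.6x^4)$, and
$c_2(x)=5(1+0.8x^2)$. Its full ranges are $[2,117.2]$ and $[5,21]$. Let the
agents draw their types independently and uniformly from
$\{0,\frac14,\frac12,\frac34,1\}$. Only type 1 prefers the first range, so the
load of the first road under $Z^*$ is $\mathrm{Bin}(2,\frac15)$.

The instance is tie-free with $f=1$. By Theorem~\ref{thm:fin}, it converges to a
unique limit exactly when $r\ge2$. Since $s^\circ=s^*$, it is self-confirming,
and these limits approach $Z^*$ exponentially fast in $r$.

\subsection{An Inefficient Limit}

The law of $Z^*$ depends on the costs only through $c_m(0)$ and $c_m(N)$, so it
need not be efficient. Let $N$ be even, $c_1(x)=(x/N)^p$, and $c_2=c_1+\epsilon$,
with $p,\epsilon>0$. Under $Z^*$, everybody takes resource 1 and the social cost
is 1. An even split costs $2^{-p}+\epsilon/2$.

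\section{Related Work}\label{sec:rel}

Within control, the closest work is \cite{MSY}, which builds on the randomised
signals of \cite{MSY15}. The scheme, the policies, and the question about Markov
populations come from there. We read the uniqueness in its Theorem~1 as
independence of the initial signal, as in the result on iterated function systems
that its proof invokes. That proof treats the load as a Lipschitz function of the
signal, whereas with finitely many types it is a step function.
Theorem~\ref{thm:inf} establishes the convergence by another route and supplies
the condition needed for uniqueness.

Epperlein and Mare\v{c}ek \cite{EM} introduced Markov populations into this
model. Their theorem concerns exponentially smoothed signals, assumes small
Lipschitz constants, and uses the same estimate on the load. Mare\v{c}ek,
Shorten, and Yu \cite{MSY17} optimise over sub-intervals of the extremes in a
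finite window, and list rates of convergence as an open direction. Fioravanti et
al.\ \cite{Fio} use average contractivity to study unique ergodicity of ensembles
under feedback, and show that integral action can destroy it. We know of no
earlier convergence theorem for $r$-extreme signalling with finite recall.

Within transportation, Cascetta \cite{Cas} modelled route choice with finite
memory as a Markov chain. The standard sufficient condition for ergodicity in
such models is that every route is chosen with positive probability. It fails
here, since all types may agree on one route.

Within economics, the scoring rule is that of Hurwicz \cite{Hur}, and we borrow
the term ``self-confirming'' from Fudenberg and Levine \cite{FL}. Sarin and Vahid
\cite{SV} show that a different payoff-based rule leads a single decision maker
to a maxmin choice. Steering a bounded-memory chain along a path of positive
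probability is a familiar method, used by Young \cite{You} and, for a congestion
game, by Kets and Voorneveld \cite{KV}.

Within machine learning, the explore-or-exploit arguments of Kearns and Singh
\cite{KeS} and of Brafman and Tennenholtz \cite{BT} bound the number of periods
in which something new can be learnt. Lemma~\ref{lem:count} follows that pattern,
with the dimension of a face of $s^*$ as the measure of progress.

\section{Conclusion and Future Work}\label{sec:con}

For non-decreasing costs and populations that allow unanimity, each of our
criteria depends on the costs only through their values at zero and at full load.
No Lipschitz constant enters.

Several questions remain. For independent agents of several types, $\delta$ is
exponentially small in $N$, so behaviour on shorter horizons calls for a separate
analysis. The populations simulated in \cite{MSY} are never unanimous, and our
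criteria for limited recall do not cover them. When $f\ge2$ and (S3) fails, which
individual populations still converge? What replaces Theorem~\ref{thm:fin} on a
network? Which instances converge in distribution for all \emph{non-decreasing}
$r(t)\to\infty$? The sequence used for Theorem~\ref{thm:long}(c) is not monotone.

\begin{thebibliography}{99}
\bibitem{BT} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time
algorithm for near-optimal reinforcement learning. \emph{J. Mach. Learn. Res.},
3:213--231, 2002.
\bibitem{Cas} E.~Cascetta. A stochastic process approach to the analysis of
temporal dynamics in transportation networks. \emph{Transport. Res. B},
23(1):1--17, 1989.
\bibitem{EM} J.~Epperlein and J.~Mare\v{c}ek. Resource allocation with population
dynamics. arXiv:1604.03458, 2016.
\bibitem{Fio} A.~R. Fioravanti, J.~Mare\v{c}ek, R.~N. Shorten, M.~Souza, and
F.~R. Wirth. On the ergodic control of ensembles. \emph{Automatica}, 108, 2019.
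\bibitem{FL} D.~Fudenberg and D.~K. Levine. Self-confirming equilibrium.
\emph{Econometrica}, 61(3):523--545, 1993.
\bibitem{Hur} L.~Hurwicz. Optimality criteria for decision making under
ignorance. Cowles Commission Discussion Paper, Statistics 370, 1951.
\bibitem{KeS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in
polynomial time. \emph{Mach. Learn.}, 49:209--232, 2002.
\bibitem{KS} J.~G. Kemeny and J.~L. Snell. \emph{Finite Markov Chains}. Van
Nostrand, 1960.
\bibitem{KV} W.~Kets and M.~Voorneveld. Congestion, equilibrium and learning: the
minority game. arXiv:0708.3542, 2007.
\bibitem{MSY15} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. Signalling and
obfuscation for congestion control. \emph{Int. J. Control}, 88(10):2086--2096,
2015.
\bibitem{MSY} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. $r$-extreme signalling
for congestion control. \emph{Int. J. Control}, 89(10):1972--1984, 2016.
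arXiv:1404.2458.
\bibitem{MSY17} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. Distributionally robust
optimisation in congestion control. arXiv:1705.09152, 2017.
\bibitem{SV} R.~Sarin and F.~Vahid. Payoff assessments without probabilities: a
simple dynamic model of choice. \emph{Games Econ. Behav.}, 28(2):294--309, 1999.
\bibitem{You} H.~P. Young. The evolution of conventions. \emph{Econometrica},
61(1):57--84, 1993.
\end{thebibliography}

\appendix
\section{An Analysis of Forgetting}\label{sec:app}

First, Theorem~\ref{thm:inf}(a) fails for every window that eventually discards
each observation.

\begin{proposition}[``Flapping'']
Let $t-r(t)\to\infty$. Consider two parallel resources with $c_1(x)=1+2x/N$ and
$c_2(x)=2+2x/N$, and the initial history $(N,0)$. For every population, $n_t$
fails to converge in distribution.
\end{proposition}

\begin{proof}
By induction, all agents take the same resource in each period. If both resources
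were taken in the window, the intervals are $[1,3]$ and $[2,4]$, and every type
takes 1. If only one was taken, every type takes the other. So $n_t$ is
deterministic. If it were eventually constant, the window would eventually
contain only that profile, and the agents would switch.
\end{proof}

Second, the upper bound in Theorem~\ref{thm:long}(c), truncated at 1, has the
right joint dependence on $M$, $\delta$, and $r$, up to an absolute constant.

\begin{proposition}[``The Price of Forgetting'']
Let $M\ge4$, $N\ge2$, and $0<\delta\le\frac13$. There is an instance with $M$
parallel resources that satisfies the hypotheses of Theorem~\ref{thm:long} with
this $\delta$, such that for every $r$ and every stationary profile,
\[
\tv(Z_r,Z^*)\ge\frac23\cdot\frac{M-3}{M-3+\delta r}.
\]
\end{proposition}

\begin{proof}
Let $\Omega=\{0,1\}$. Let $\mu_t$ be i.i.d., equal to $e_0$ and to $e_1$ with
probability $\delta$ each, and otherwise to a fixed profile containing both
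types. Put $c_1(0)=1$ and $c_1(x)=M+1$ for $x\ge1$. For $1<m<M$, put $c_m(x)=m$
for $x<N$ and $c_m(N)=M+m$. Put $c_M\equiv M$. Distinct resources share no cost
value, so $\kappa=1$.

The lower endpoint for resource 2 equals 2, unless that resource was full
throughout the window. In the latter case, the lower endpoint for resource 1
equals 1. Hence type 1 always takes resource 1 or 2.

Let $\rho$ be the stationary probability that resource $M$ is not best for type
0. One of the resources $3,\ldots,M-1$ can be full in a given period only if this
event occurs and the population is $e_0$. That has probability $\delta\rho$. On
the other hand, resource $M$ is best for type 0 only if each of these $M-3$
resources was full at some time in the window. Taking expectations gives
$(M-3)(1-\rho)\le r\delta\rho$, that is, $\rho\ge(M-3)/(M-3+\delta r)$.

Resource $M$ is used with probability $(1-\rho)(1-\delta)$ under $Z_r$, and with
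probability $1-\delta$ under $Z^*$. The difference is at least $2\rho/3$.
\end{proof}

\end{document}
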